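# A Short Proof of Completeness for Similarity Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Geiger and Heckerman's theorem that a type 1 similarity network determines the posterior distribution of the hypothesis, as well as the joint distribution of the hypothesis and the variables relevant to it. Both conclusions follow by iterating a single identity, in which only prior probabilities of hypotheses are used as divisors. We also show that the conjectured extension to type 2 networks is false.

## 1 INTRODUCTION

A similarity network (Heckerman, 1991) describes a diagnostic problem by several small Bayesian networks. Each one treats a few hypotheses and omits the variables that are of no use in telling them apart. Heckerman showed that these omissions are harmless under several assumptions, among them strict positivity.

Geiger and Heckerman (1991, 1993) dropped those assumptions and required only that each hypothesis have nonzero probability. Their result appears as Theorems 4 and 5 of the 1993 paper: restricted inferential completeness and diagnostic completeness of type 1 networks.[^1] Their proof recovers the priors from a linear system and expands each likelihood by the chain rule. It then transports every factor, along a path of its own, to a local network that can evaluate it.

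In this paper, we keep their idea of moving through overlapping sets of hypotheses, but we move a whole joint probability at once. Each local network on the way absorbs the remaining observations on its variables. What is left at the end is the same for all hypotheses, so it cancels. Priors, likelihoods and omitted variables are thus handled by one computation. The complete proof consists of Lemma 1 and Theorems 2–4.

We use only elementary probability and the product rule for Bayesian networks (Pearl, 1988).

[^1]: Diagnostic completeness is also treated in the journal version (Geiger and Heckerman, 1996). We have not examined the proof given there, and our comparisons refer to the 1991 and 1993 proofs.

## 2 DEFINITION OF SIMILARITY NETWORKS

The definitions in this section are those of Geiger and Heckerman (1993). Let $P$ be a distribution over a *hypothesis variable* $h$ and a finite set $U$ of other variables, each with finitely many values. The values of $h$ are the *hypotheses*. **Throughout, we assume that $P(a)>0$ for every hypothesis $a$.** Other events may have probability zero.

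A Bayesian network is built by ordering the variables and giving each variable $v$ a set $\pi(v)$ of parents among its predecessors, such that $v$ is independent of its other predecessors given $\pi(v)$. The parameters of the network are the conditional distributions of each $v$ given $\pi(v)$, and their product is the joint distribution. The network is *minimal* if no parent set can be replaced by a proper subset. Every order admits a minimal network.

**Definition** Let $Q$ be a distribution over $\{h\}\cup U$. A variable $u\in U$ is *related* to $h$ under $Q$ if some minimal Bayesian network of $Q$ has $u$ and $h$ in the same connected component. It is *relevant* to $h$ under $Q$ if $u$ and $h$ are conditionally dependent given some subset of $U\setminus\{u\}$.

**Definition** Nonempty sets of hypotheses $A_1,\ldots,A_k$ form a *connected cover* if every hypothesis lies in one of them and the hypergraph with these hyperedges is connected. We write $[\![A_j]\!]$ for the event $h\in A_j$, and $P_j$ for $P(\,\cdot\mid[\![A_j]\!])$.

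**Definition** A *similarity network* $S$ of $P$ consists of a connected cover and, for each $j$, a Bayesian network $D_j$ of $P_j(h,V_j)$, called a *local network*. In a network of *type 1*, $V_j$ is the set of variables in $U$ related to $h$ under $P_j$. In a network of *type 2*, it is the set of those relevant to $h$ under $P_j$.

Let $W=V_1\cup\cdots\cup V_k$. An *observation* $\mathbf{x}$ is an assignment of values to a subset of $U$. We write $\mathbf{x}\cap V$ for the part of $\mathbf{x}$ that concerns variables in $V$, and $\mathbf{x}\setminus V$ for the rest. The empty observation $\emptyset$ is the sure event.

As a running example, take three equally likely hypotheses and two binary variables $y$ and $z$:

| Hypothesis | $y$ | $z$ |
|---|---|---|
| $\mathbf{h}_1$ | a fair bit | a fair bit, independent of $y$ |
| $\mathbf{h}_2$ | $0$ | a fair bit |
| $\mathbf{h}_3$ | a fair bit | equal to $y$ |

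For the cover $A_1=\{\mathbf{h}_1,\mathbf{h}_2\}$, $A_2=\{\mathbf{h}_2,\mathbf{h}_3\}$, a type 1 network has $V_1=\{y\}$ and $V_2=\{y,z\}$.

## 3 THE VARIABLES A LOCAL NETWORK OMITS

We need one property of type 1 networks. The property, and the minimality argument behind it, are due to Geiger and Heckerman (1990). We prove it directly from the definitions.

**Lemma 1** *In a type 1 similarity network, $\{h\}\cup V_j$ is independent of $U\setminus V_j$ under $P_j$.*

**Proof:** Let $C$ be the connected component of $h$ in one minimal Bayesian network of $P_j(h,U)$. Each factor in the product rule involves only variables in $C$ or only variables outside $C$. Hence $C$ is independent of its complement.

By definition, $C\subseteq\{h\}\cup V_j$. Equality follows if no minimal network of $P_j(h,U)$ has a link between $C$ and its complement. Let $v$ be a node of any such network, and let $K$ be whichever of these two sets contains $v$. Their independence gives $P_j(v\mid\pi(v))=P_j(v\mid\pi(v)\cap K)$ for all parent values of positive probability. So $\pi(v)\cap K$ is also a valid parent set, and minimality forces $\pi(v)\subseteq K$. □

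## 4 INFERENCE ALONG A TOUR

Let $S$ be of type 1. For any hypotheses $a,b\in A_j$ and any observation $\mathbf{x}$,

$$
P(a,\mathbf{x})=\frac{P_j(a,\ \mathbf{x}\cap V_j)}{P_j(b)}\;P(b,\ \mathbf{x}\setminus V_j). \tag{1}
$$

Indeed, $P_j(b)>0$, and by Lemma 1 both sides equal

$$
P([\![A_j]\!])\;P_j(a,\ \mathbf{x}\cap V_j)\;P_j(\mathbf{x}\setminus V_j).
$$

Equation 1 replaces $a$ by $b$ and erases the variables of $V_j$ from the observation, at the price of a factor that $D_j$ supplies. We apply it until every local network has been used.

**Definition** Fix a reference hypothesis $r$. A *tour* from $a$ is a sequence

$$
a=a_0,\ A_{j_1},\ a_1,\ \ldots,\ A_{j_m},\ a_m=r
$$

in which $a_{t-1},a_t\in A_{j_t}$ for each $t$, and every set of the cover occurs. Repetitions are allowed, including $a_{t-1}=a_t$.

Tours exist because the cover is connected: walk from $a$ through $A_1,\ldots,A_k$ in turn, and then to $r$. Fix one tour from each hypothesis $a$. Along it, put $\mathbf{x}_0=\mathbf{x}$ and $\mathbf{x}_t=\mathbf{x}_{t-1}\setminus V_{j_t}$, and define

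$$
F(a,\mathbf{x})=\prod_{t=1}^{m}\frac{P_{j_t}(a_{t-1},\ \mathbf{x}_{t-1}\cap V_{j_t})}{P_{j_t}(a_t)}. \tag{2}
$$

Each numerator and denominator is a marginal probability of one local network. Thus $F$ is computable from the parameters of $S$, and it depends on $\mathbf{x}$ only through $\mathbf{x}\cap W$.

**Theorem 2** *Let $S$ be a type 1 similarity network of $P$. For every hypothesis $a$ and every observation $\mathbf{x}$,*

$$
P(a,\mathbf{x})=F(a,\mathbf{x})\;P(r,\ \mathbf{x}\setminus W). \tag{3}
$$

**Proof:** By Equation 1, $P(a_{t-1},\mathbf{x}_{t-1})$ equals the $t$-th factor of Equation 2 times $P(a_t,\mathbf{x}_t)$. Substitute for $t=1,\ldots,m$. At the end, $a_m=r$, and $\mathbf{x}_m=\mathbf{x}\setminus W$ because every set of the cover has occurred. □

## 5 INFERENTIAL AND DIAGNOSTIC COMPLETENESS

The two completeness theorems are obtained by normalizing Equation 3. They are, respectively, Theorems 5 and 4 of Geiger and Heckerman (1993).

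**Theorem 3 (diagnostic completeness)** *Let $S$ be a type 1 similarity network of $P$, where every hypothesis has nonzero probability. For every observation $\mathbf{x}$ with $P(\mathbf{x})>0$, the posterior distribution of $h$ can be computed from the parameters of $S$ as*

$$
P(a\mid\mathbf{x})=\frac{F(a,\mathbf{x})}{\sum_b F(b,\mathbf{x})}. \tag{4}
$$

**Proof:** Divide Equation 3 by its sum over all hypotheses, which is $P(\mathbf{x})>0$. The common factor $P(r,\ \mathbf{x}\setminus W)$ cancels. □

**Theorem 4 (restricted inferential completeness)** *For $S$ and $P$ as in Theorem 3 and every $X\subseteq W$, the distribution $P(h,X)$ can be computed from the parameters of $S$. Moreover, $W$ contains every variable relevant to $h$ under $P$.*

**Proof:** For an assignment $\mathbf{x}$ to $X\subseteq W$, Equation 3 reads $P(a,\mathbf{x})=F(a,\mathbf{x})P(r)$. Summing the case $\mathbf{x}=\emptyset$ over all hypotheses gives $P(r)=1/\sum_b F(b,\emptyset)$. This proves the first claim.

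If $u\notin W$, adding a value $\mathbf{u}$ of $u$ to an observation $\mathbf{x}$ of other variables does not change $F$. By Equation 4, $P(h\mid\mathbf{u},\mathbf{x})=P(h\mid\mathbf{x})$ whenever $P(\mathbf{u},\mathbf{x})>0$. Hence $u$ is not relevant to $h$. □

In the running example, let $\mathbf{x}$ be the observation $y=1,\ z=1$, and let $r=\mathbf{h}_2$. The tour $\mathbf{h}_1,A_1,\mathbf{h}_2,A_2,\mathbf{h}_2$ gives

$$
F(\mathbf{h}_1,\mathbf{x})=\frac{P_1(\mathbf{h}_1,\ y=1)}{P_1(\mathbf{h}_2)}\cdot\frac{P_2(\mathbf{h}_2,\ z=1)}{P_2(\mathbf{h}_2)}=\frac14 .
$$

Likewise, $F(\mathbf{h}_2,\mathbf{x})=0$ and $F(\mathbf{h}_3,\mathbf{x})=1/2$. The posterior distribution is $(1/3,\,0,\,2/3)$.

The example also shows why joint probabilities are easier to transport than conditional ones. With the order $y,z$, the 1991 and 1993 proofs replace $P(z\mid y=1,\mathbf{h}_1)$ by $P(z\mid y=1,\mathbf{h}_2)$, which is undefined. Those proofs therefore need a further step that prunes the conditioning variables along the path. Equation 1 holds whether or not the observation is possible, so no such step arises here.

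Our argument also needs no linear system for the priors, no uniqueness proof for its solution, and no separate path for each variable. It does not invoke the transitivity of relatedness or the implication from relevance to relatedness. Finally, the 1993 proof takes as given that every relevant variable appears in some local network. Here that fact follows from Equation 4.

## 6 TYPE 2 SIMILARITY NETWORKS

For strictly positive distributions, networks of both types determine the posterior. This is Theorem 3 of Geiger and Heckerman (1993). We include their argument in condensed form, for contrast with the counterexample that follows.

**Theorem 5 (Geiger and Heckerman, 1993)** *Let $S$ be a similarity network, of either type, of a strictly positive $P$. For every observation $\mathbf{x}$, the posterior $q(a)=P(a\mid\mathbf{x})$ is the unique solution of*

$$
q(a)=P_j(a\mid\mathbf{x}\cap V_j)\sum_{b\in A_j}q(b)\quad(1\le j\le k,\ a\in A_j),\qquad \sum_a q(a)=1 .
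$$

**Proof:** We have $P_j(a\mid\mathbf{x}\cap V_j)=P_j(a\mid\mathbf{x})$. For type 1 this follows from Lemma 1. For type 2 it follows by deleting the irrelevant variables one at a time. The equations for $A_j$ thus say exactly that $q(a)/P(a\mid\mathbf{x})$ is constant on $A_j$. These constants agree because the cover is connected, and the last equation says that their common value is 1. □

Geiger and Heckerman (1993) conjectured that, for type 2 networks too, nonzero priors suffice for both completeness theorems. A small change to the running example refutes this.

**Theorem 6** *There are two distributions with nonzero priors and identical type 2 similarity networks that have different posteriors. In both, every variable in $U$ is relevant to $h$. Hence neither Theorem 3 nor Theorem 4 extends to type 2.*

**Proof:** Keep the priors and the cover of the running example. Give $y$ a third value, and for $\theta\in\{1/4,\,3/4\}$ define $P$ by the following table.

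| Hypothesis | $y$ | $z$ |
|---|---|---|
| $\mathbf{h}_1$ | a fair bit | a fair bit, independent of $y$ |
| $\mathbf{h}_2$ | $2$ | a fair bit |
| $\mathbf{h}_3$ | a fair bit | given $y$, equal to $y$ with probability $\theta$, otherwise $1-y$ |

Under each $P_j$, the variable $z$ is independent of $h$, because it is a fair bit under every hypothesis. It is also independent of $h$ given $y$, because $y$ determines the hypothesis within $A_j$. So $V_1=V_2=\{y\}$, and the two local networks $h\to y$ have parameters that do not depend on $\theta$. However,

$$
P(\mathbf{h}_3\mid y=0,\ z=0)=\frac{\theta/2}{1/4+\theta/2},
$$

which is $1/3$ for $\theta=1/4$ and $3/5$ for $\theta=3/4$. Both values differ from $P(\mathbf{h}_3\mid y=0)=1/2$, so $z$ is relevant to $h$ under $P$. So is $y$, since $y=2$ exactly when $h=\mathbf{h}_2$. □

## 7 OPEN PROBLEMS

Theorems 5 and 6 leave open which patterns of zero probabilities a type 2 network can tolerate. A second question concerns cost. Apart from the local priors, Equation 2 needs at most $k$ local queries per hypothesis, since a network visited again finds none of its variables left in the observation. Theorem 5 needs only $k$ local posterior distributions in all. We do not know whether $O(k)$ such queries always suffice for type 1 networks without strict positivity.
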